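# The Price of Learning to Bid: A Tight log N / log log N Factor for Budget-Constrained Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with a budget bids in $N$ second-price auctions and observes the price only when it wins. Value–price pairs are bounded and drawn independently from an unknown distribution, and the budget per auction stays a fixed distance above zero and below the mean price. Tunuguntla and Hoban (2021) obtain regret $O(\sqrt{N\log N})$ against perfect foresight. This article gives one algorithm whose regret, for every such distribution, is

$$O\Big(\min\Big\{\sqrt N,\ \frac{\log N}{\log\log N}\,R^*+\log^2N\Big\}\Big).$$

Here $R^*$ is the optimal regret, at the least favorable budget, of an advertiser who knows the distribution and sees each price before deciding. No density, smoothness, or finite support is assumed. The factor $\log N/\log\log N$ is tight: for every strategy and every large $N$, some distribution forces it, even when all prices are observed. The results are asymptotic, and the constants are large.

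**Keywords:** bidding strategies, budget pacing, censored feedback, online knapsack problems, regret

---

Display advertising is sold one impression at a time, and a single campaign may enter millions of auctions. An advertiser with a budget loses value in these auctions for two reasons. It cannot foresee which impressions will arrive, and it does not know the distribution from which they come. The first loss is unavoidable. This article determines how much the second can add.

Tunuguntla and Hoban (2021) study an advertiser who divides each impression's value by a multiplier and learns that multiplier from its own costs. Their main result, Theorem 2 of their article, bounds expected regret over $N$ auctions by $O(\sqrt{N\log N})$. A square-root bound treats all markets alike. An advertiser who knows the distribution, however, can have bounded, logarithmic, or polynomial regret, depending on the market. A learning algorithm should be measured against what its own market allows.

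We therefore compare with $R^*$, the optimal regret of such an informed advertiser in the same market at its least favorable budget. We assume bounded, independent, identically distributed auctions and a budget per auction a fixed distance above zero and below the mean price. Under these conditions we prove two results.

1. A single algorithm, which sees prices only when it wins, has regret $O(R^*\log N/\log\log N+\log^2N)$ in every market. Its regret is also always $O(\sqrt N)$.
2. No strategy can guarantee a factor of smaller order across all markets, even if it sees every price and is allowed an additive term of $N^{1/10}$.

We next review related work, define the problem, and present the algorithm. The "Analysis" section states the guarantees, and the appendices prove them.

## Background and Related Literature

### Bidding Under a Budget

Balseiro and Gur (2019) obtain $O(\sqrt N)$ regret for adaptive pacing under regularity conditions. The dual descent method of Balseiro, Lu, and Mirrokni (2023) removes those conditions and also needs only incurred costs. Our $O(\sqrt N)$ bound therefore matches a known rate. The contribution is the comparison with $R^*$.

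### The Online Knapsack Problem

With a known distribution, regret is logarithmic in regular continuous markets (Lueker 1998). It is bounded for unit prices and finitely many values (Arlotto and Gurvich 2019). Gaps and thin regions in the distribution produce rates from $\log^2N$ up to nearly $\sqrt N$ (Besbes, Kanoria, and Kumar 2024; Chen and Wang 2025; Jiang, Ma, and Zhang 2025; Zhang 2026a, 2026b).

With an unknown distribution, Li and Ye (2022) obtain $O(\log N\log\log N)$ regret under nondegeneracy conditions. Bray (2024) sharpens this to $O(\log N)$, and Lyu (2026) attains that rate with a gradient method. Li and Zhang (2026) give a first-order algorithm with bounded regret for finitely many request types. Each result concerns a particular class of distributions, in a model where an item's size is seen before the decision. We know of no published result that identifies the cost of learning across all distributions.

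Several of our tools come from this literature. Doubling epochs appear in Agrawal, Wang, and Ye (2014). Holding the multiplier in a gap is the principle of Besbes, Kanoria, and Kumar (2024) and Jiang, Ma, and Zhang (2025). Our regret accounting is the compensated coupling of Vera and Banerjee (2021). Our lower bound on $R^*$ extends the two-scenario argument of Arlotto and Gurvich (2019), and its logarithmic gain generalizes the effect that Zhang (2026b) found at a single gap. Favoring one end of a confidence interval is in the spirit of Lepski (1991).

## Problem Setup and Proposed Algorithm

### Defining the Advertiser's Problem

Auction $n=1,\dots,N$ has value $v_n$ and highest competing bid, or price, $w_n$. The pairs are independent draws from a distribution $F$ on $[0,1]^2$. The advertiser sees $v_n$ and bids. If its bid exceeds $w_n$, it receives $v_n$ and pays $w_n$. Otherwise it learns only that it lost. Total payments may never exceed the budget $B=\rho N$. We assume that, for some $\varepsilon>0$,

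$$\varepsilon\le\rho\le\mathbb E[w]-\varepsilon. \tag{1}$$

The *oracle* sees all auctions in advance and solves the fractional knapsack problem. *Regret* is the oracle's expected value minus the advertiser's. An *informed* strategy knows $F$ and sees $(v_n,w_n)$ before deciding whether to buy, but it does not see later auctions. Define

$$R^*=R^*(F,N)=\sup_{\text{budgets }\beta\ge0}\ \inf_{\text{informed strategies}}\text{Regret}.$$

### Motivating the Algorithm

To *play* the multiplier $\lambda$ is to bid $v/\lambda$. The expected cost per auction is then

$$S(\lambda)=\mathbb E[w\,1(v>\lambda w)].$$

An interval $I$ of multipliers has a *length* $|I|$ and a *width* $S(\min I)-S(\max I)$. Long, narrow intervals are the source of difficulty. Across them, a small error in spending corresponds to a large error in the quality of the impressions bought.

The algorithm stays in the middle of such an interval until the evidence justifies leaving. When it leaves, it overshoots slightly. The overshoot is costly only if $S$ is also flat on the far side, and then an informed advertiser has regret as well. This allows one midpoint to serve for about $\log\log N$ consecutive epochs. Each such block costs $O(R^*)$, and there are $O(\log N/\log\log N)$ blocks.

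### The Algorithm

First add an independent uniform variable on $[0,1/N]$ to each value. This changes total value by at most one, removes ties among finite ratios $v/w$, and makes $S$ continuous with $S(0)=\mathbb E[w]$. The algorithm and its analysis use these perturbed values.

Let $L=\log N$, and let $K$ be a sufficiently large absolute constant. Let $J$ be the largest integer with $N2^{-J-2}\ge K^{14}L^2$. For $0\le j\le J$, set

$$r_j=(N2^{j-J-2})^{-1/2},\qquad k_j=\lfloor r_j^{-2}\rfloor,\qquad \Delta_j=K^2\sqrt L\,r_j .$$

A warm-up of $2k_0$ auctions is followed by *rising* epochs $j=1,\dots,J$ and then *falling* epochs $j=J,\dots,1$. Each epoch $j$ has $k_j$ auctions. The remaining $O(L^2)$ auctions are skipped.

The epochs share a *working budget* of $B-4k_0$. The *pace* is the remaining working budget divided by the number of auctions remaining in the epochs. Its initial value is $\bar\rho=\rho+O(L^2/N)$.

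**Step 1: Warm up.** Win $k_0$ auctions, and let $\hat S_0$ be the empirical version of $S$ on $I_0=[0,\infty)$. For $k_0$ more auctions, play the solution $\lambda_0$ of $\hat S_0(\lambda_0)=\bar\rho$.

Here and below, each estimate $\hat S_j$ is replaced by a continuous, strictly decreasing function within $r_j/4$ of it on $I_j$. Outside $I_j$, it is extended by its endpoint values.

**Step 2: Estimate.** In rising epoch $j$, define the *bracket*

$$I_j=\{\lambda\in I_{j-1}:|\hat S_{j-1}(\lambda)-\bar\rho|\le K\Delta_j\}.$$

Play $\min I_j$ in the first $n_j=\lceil3K\Delta_jk_j\rceil$ auctions, called the *probe*. Let $\bar c_{j-1}$ be the average cost of the preceding run at $\lambda_{j-1}$. For $\lambda\in I_j$, set

$$\hat S_j(\lambda)=\bar c_{j-1}+\frac1{n_j}\sum_{\text{probe}}w\,[1(v>\lambda w)-1(v>\lambda_{j-1}w)].$$

Only auctions that were won contribute to the sum.

**Step 3: Stay or leave.** Rising epochs with $k_j\le N/L^2$ are *early*. Group them into consecutive blocks of $\lceil(\log_2L)/5\rceil$ epochs, the last possibly shorter. Every other rising epoch is *late* and forms its own block. Let $I$ be the bracket of the block's first epoch, with length $M$ and midpoint $\pi$.

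In an early epoch, put $p=\bar\rho$ and $\zeta=L^{1/10}$. In a late epoch, let $p$ be the pace at its start and put $\zeta=0$. Compute

$$\delta=\max\{p-\hat S_j(\pi+M/4),\ \hat S_j(\pi-M/4)-p\},$$

$$\mu=\big|\{\lambda\in I:\ r_j<|\hat S_j(\lambda)-\hat S_j(\pi)|\le3\delta\}\big|.$$

If $\delta\le\Delta_j$ and $\mu\le M\exp(-\delta^2/(Kr_j^2))$, then *stay*: set $\lambda_j=\pi$. Otherwise *leave*: solve

$$\hat S_j(\lambda_j)=p\pm\min\{\delta/4,\ \zeta r_j\},$$

with the plus sign if the first term attains the maximum defining $\delta$. Play $\lambda_j$ for the rest of the epoch.

**Step 4: Hold.** Now let $\pi$ and $M$ be the midpoint and length of $I_J$. Put

$$\mathcal C=\{\lambda\in I_J:|\hat S_J(\lambda)-\hat S_J(\pi)|\le r_J\},\qquad W_j=L^{1/4}+\sqrt L\,2^{(j-J)/4}.$$

In falling epoch $j>1$, with starting pace $p$, play $\lambda_j=\pi$ provided that

$$|p-\hat S_J(\pi)|\le20\Delta_j\qquad\text{and}\qquad|I_j\setminus\mathcal C|\le M/W_j. \tag{2}$$

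Let $\tau$ be the first falling epoch at which this test fails, or $\tau=1$ if it never does. Step 5 governs epochs $\tau,\dots,1$.

**Step 5: Close.** For a multiplier $\lambda$ and $i\le\tau$, define $\ell_i^\pm>0$ by $\hat S_i(\lambda\pm\ell_i^\pm)=\hat S_i(\lambda)\mp2\Delta_i$, and put

$$z_i=\min\Big\{K^2\sqrt L,\ K\sqrt{|\log(\ell_i^+/\ell_i^-)|}\Big\}.$$

The spending planned for epoch $i$ is

$$k_i\big[\hat S_i(\lambda)+\operatorname{sign}(\ell_i^+-\ell_i^-)\,z_ir_i\big].$$

Choose an *anchor* $\lambda^\circ$ with $|\hat S_\tau(\lambda^\circ)-p|\le4\Delta_\tau$ whose plan exactly uses the remaining working budget. In epoch $i$, play the $\lambda_i$ for which $k_i\hat S_i(\lambda_i)$ equals the planned amount minus the cumulative overspending, positive or negative, since Step 5 began.

The algorithm stops bidding if a step is undefined or less than one unit of budget remains. It is therefore always feasible. Its only inputs are $N$ and $B$.

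## Analysis

We first control the estimates and derive a lower bound on informed regret. We then establish pacing, the regret bound, and its tightness. Throughout, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $\varepsilon$. Lemmas 1 and 2 and Theorem 1 assume Equation 1 and that $N$ is large in terms of $\varepsilon$. We write $H=R^*+2$.

### Proving Convergence

For a set of auctions, let $T(\lambda)=\sum w_n1(v_n>\lambda w_n)$. The *errors of scale $j$* are the following, with only the first applying when $j=0$:

- (i) $\sup_{I_j}|\hat S_j-S|$;
- (ii) for each of the two epochs $j$, the distance between its average cost and $S(\lambda_j)$;
- (iii) for each of them, $\sup_\lambda|T(\lambda)/n-S(\lambda)|$ over the $n$ auctions in later epochs, if there are any.

Let $\xi_j\ge1$ be the least number such that all these errors are at most $\xi_jr_j$. With $\pi$ the midpoint used in rising epoch $j$, let

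$$\eta_j=r_j\big/\inf\{|S(\lambda)-S(\pi)|:\ \lambda\in I_j,\ |\hat S_j(\lambda)-\hat S_j(\pi)|>r_j\}.$$

Put $\eta_j=0$ if the set is empty or $\pi\notin I_j$.

**Lemma 1.** There is an event $G$ of probability at least $1-1/N$ on which every step is defined and the following hold for all $j\ge1$: $\xi_j\le K\sqrt L$, the bracket $I_j$ has width at most $3K\Delta_j$, and $I_j$ contains every $\lambda$ with $|S(\lambda)-\bar\rho|\le(K-2)\Delta_j$. Moreover, given the history at the moment $I_j$ is determined,

$$\mathbb P(G,\ \xi_j>t)\le C_0e^{-c_0t^2},\qquad\mathbb E[1_G\eta_j^2]\le C_0,$$

where $c_0,C_0>0$ are absolute and do not depend on $K$.

Thus, near the relevant multipliers, censored observations estimate $S$ at the usual square-root rate.

### Oracle and Regret

Consider any strategy with budget $\beta$. Let $A(\lambda)$ be its spending on auctions with $v_n>\lambda w_n$, and compute $T$ over the whole campaign. Apart from free impressions, the strategy obtains $\int_0^\infty A(\lambda)\,d\lambda$ and the oracle obtains $\int_0^\infty\min\{\beta,T(\lambda)\}\,d\lambda$. Hence

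$$\text{Regret}\ \ge\ \mathbb E\int_0^\infty e(\lambda)\,d\lambda,\qquad e(\lambda)=\min\{\beta-A(\lambda),\ T(\lambda)-A(\lambda)\}, \tag{3}$$

with equality when all prices are positive.

For $W\ge1$, a *$W$-expansion* is a family of intervals $[\alpha(m),\gamma(m)]$, $0\le m\le\bar m$, in which one endpoint moves outward at speed 1 and the other at speed $W$. We call $\bar m$ its duration and write $d(m)$ for the width at time $m$.

**Lemma 2.** There are $d_\varepsilon,C_\varepsilon>0$ such that every $W$-expansion on which $|S-\rho|\le d_\varepsilon$ satisfies

$$\text{(a)}\quad\int_0^{\bar m}\min\{Nd(m),\,1/d(m)\}\,dm\lesssim H;$$

$$\text{(b)}\quad\log(2W)\int_0^{\bar m}\frac{dm}{d(m)}\lesssim H\quad\text{if }Nd(0)^2\ge C_\varepsilon\log(2W).$$

Lemma 2 converts the shape of $S$ into regret that even an informed advertiser must incur. Part (b) adds a logarithmic factor when one side is much flatter than the other.

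### Proving Appropriate Pacing

**Theorem 1.** On $G$, the algorithm completes all its epochs and leaves between $1$ and $O(\log^2N)$ of the budget unspent.

### Proving Regret Bounds

**Theorem 2.** For every $\varepsilon>0$ there is a constant $C$ such that, for all $N\ge3$, all distributions $F$ on $[0,1]^2$, and all budgets satisfying Equation 1, the algorithm has

$$\text{Regret}\le C\min\Big\{\sqrt N,\ \frac{\log N}{\log\log N}\,R^*(F,N)+\log^2N\Big\}.$$

The constant does not depend on $F$, which may have atoms and gaps and may vary with $N$. Any regret bound for an informed advertiser that is uniform over budgets therefore transfers to a learner with censored prices. The transfer costs the stated factor and additive term, and the learner need not know which bound applies.

### Establishing That the Factor Is Tight

**Theorem 3.** There is an absolute $c>0$ with the following property. Let $N$ be sufficiently large and $B=N/2$. For every strategy that is not told the distribution, even one that sees each price before bidding, there is a finitely supported $F$ on $[0,1]^2$ with $w\equiv1$ on which

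$$\text{Regret}\ge c\,\frac{\log N}{\log\log N}\,\big(R^*(F,N)+N^{1/10}\big).$$

These markets satisfy Equation 1 with $\varepsilon=1/2$. They contain on the order of $\log N/\log\log N$ well-separated scales. An informed advertiser pays at essentially one of them, whereas a learner pays at all of them.

## Conclusion

For bounded, independent, identically distributed auctions and budgets satisfying Equation 1, the worst-case price of learning the market is a factor of order $\log N/\log\log N$ on $R^*$, up to an additive $O(\log^2N)$. Censoring does not change this order.

The results have limits. The constants are large, and we make no claim about empirical performance or competitive equilibrium. Because of the additive term, specialized algorithms keep better guarantees in smooth or finitely supported markets. The benchmark $R^*$ uses the least favorable budget, and the markets in Theorem 3 depend on $N$. Extending the analysis to very small budgets, and to budgets that nearly cover every impression, remains open.

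## Appendix A: Proofs of Lemma 1 and Theorem 1

We analyze the algorithm without its budget stop and show that, on $G$, the stop is never reached. Call an error of scale $j$ *large* if it exceeds $K\sqrt L\,r_j=\Delta_j/K$.

**Behavior before any large error.** The claims about $I_j$ follow by induction from its definition. In particular, $|S-\rho|=o(1)$ on $I_1$. Since $S(\lambda)\le2/\lambda$, all multipliers in $I_1$ are at most $4/\varepsilon$. Smoothing is possible because the raw estimates have jumps of at most $r_j/6$.

In a rising epoch, $|\hat S_j(\lambda_j)-p|\le\Delta_j$, so the average cost is within $(1+2/K)\Delta_j$ of $p$. At least $k_J$ auctions remain afterward, and

$$\sum_{i\le j}k_i\Delta_i\le3.45\,k_j\Delta_j .$$

The pace therefore stays within $4\Delta_J$ of $\bar\rho$ through the rising epochs. It follows that Step 3 has a solution and that $\lambda_j\in I_{j+1}$ for $j<J$.

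If holding occurs, then $|S(\pi)-\bar\rho|\le25\Delta_J$. A falling epoch $j>1$ reduces the number of remaining auctions by a factor of at most $3.01$. After a held epoch $j$, the pace is thus within $61\Delta_j$ of $S(\pi)$ and within $90\Delta_j$ of $\bar\rho$. Hence Step 5 starts with $|p-\bar\rho|\le90\Delta_\tau$, and the lengths $\ell_i^\pm$ exist.

Planned spending per auction is continuous in $\lambda$ and within $3.5\Delta_\tau$ of $S(\lambda)$. The intermediate value theorem supplies an anchor, and $|S(\lambda^\circ)-p|\le3.5\Delta_\tau$. After closing epoch $i$, the cumulative overspending equals that epoch's cost minus $k_i\hat S_i(\lambda_i)$. Its magnitude is at most $2\xi_ir_ik_i$. The correction to the target of epoch $i-1$ is therefore at most $3\xi_ir_{i-1}$, so that epoch is defined.

Final overspending has magnitude at most $k_0$, and the warm-up costs at most $2k_0$. Between $k_0$ and $5k_0$ of the budget remains. Once $G$ excludes large errors, this proves Theorem 1.

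**Tails.** Take $n$ fresh auctions and an interval $I$ of width at most $\sigma^2$. Let $Y$ be the largest deviation from its mean, over $\lambda\in I$, of the total price of auctions with ratio in $(\lambda,\max I]$. Symmetrize, sort the auctions by ratio, and apply Lévy's maximal inequality (Ledoux and Talagrand 1991). For $0\le\theta\le1$, this gives

$$\mathbb Ee^{\theta Y}\le4[1+\sigma^2(\cosh2\theta-1)]^n\le4e^{3n\sigma^2\theta^2}.$$

Thus $\mathbb P(Y>nt)\le4\exp(-nt^2/(12\sigma^2))$ for $t\le6\sigma^2$.

Use this with $\sigma^2=3K\Delta_j$ for the probe, and with $\sigma^2=1$ for the warm-up and error (iii). Hoeffding's inequality handles $\bar c_{j-1}$, whose auctions occur after $I_j$ is determined. The Azuma–Hoeffding inequality handles error (ii), in which the probe creates a bias of at most $3K\Delta_jn_j/k_j\le r_j$.

Consequently, the probability that a given error exceeds $tr_j$, with no earlier large error, is at most $C_0e^{-c_0t^2}$ for $t\le K\sqrt L$. This bound holds conditionally on the history when $I_j$ is determined.

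Suppose $\eta_j>t>2e$. Then, on one side of $\pi$, the raw estimate changes by at least $r_j/2$ across a predetermined interval of width at most $r_j/t$. A sum of independent $[0,1]$ variables with mean at most $n_jr_j/t$ has then reached $n_jr_j/2\ge3$. By Chernoff's bound, this has probability at most $(2e/t)^3$ on each side. The second moment bound follows.

**The event $G$.** We require that no error is large and that error (iii) after the last early epoch is at most $\Delta_J$. We also require, for every run of $n$ auctions at one multiplier in the schedule and every interval of ratios,

$$\text{total price of the run's auctions in the interval}\le2n\cdot\text{width}+KL. \tag{4}$$

For a fixed interval, the total exceeds twice its mean by $t$ with probability at most $e^{-t}$. A grid with increments $1/N$ in $S$ gives Equation 4 for all intervals. For large $K$, a union bound yields $\mathbb P(G)\ge1-1/N$. ∎

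## Appendix B: Proof of Lemma 2 and Its Consequences

For each budget, fix a nonanticipating strategy whose regret with perturbed values is at most $H$.

**A deviation bound.** If $|S(\lambda)-\rho|\le\varepsilon/2$, then $w1(v>\lambda w)$ has mean at least $\varepsilon/2$ and vanishes with probability at least $\varepsilon/2$. Its variance is at least $\sigma^2=(\varepsilon/2)^3$. Over $k$ auctions, therefore,

$$\mathbb P\big(\pm[T(\lambda)-kS(\lambda)]\ge t\big)\ge c\,e^{-Ct^2/k}\qquad(k\ge C,\ 0\le t\le ck), \tag{5}$$

for either sign, with constants depending on $\varepsilon$. To see this, split the auctions into $g=\max\{1,\lceil2t^2/(\sigma^2k)\rceil\}$ nearly equal groups. By the Berry–Esseen theorem, each group deviates by $\sigma\sqrt{k/(2g)}$ in the required direction with probability at least $1/10$.

**Part (b).** Take $\beta=N[S(\alpha(0))+S(\gamma(0))]/2$. The event

$$\mathcal E=\{T(\gamma(0))\le\beta\le T(\alpha(0))\}$$

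fails with probability at most $2e^{-Nd(0)^2/2}$. This is at most $c/(8W)$ when $C_\varepsilon$ is large.

Fix $m$, suppress it in the notation, and suppose $\gamma$ is the fast endpoint. The other case is symmetric. Put $k=\lfloor c_1\log(2W)/d^2\rfloor\le N$ with $c_1$ small. Let $\beta'$ be the budget left with $k$ auctions to go, and compute $T'$ over those auctions. On $\mathcal E$,

$$e(\alpha)\ge\beta'-T'(\alpha),\qquad e(\gamma)\ge T'(\gamma)-\beta'.$$

Condition on the past. If $\beta'\ge kS(\alpha)+kd$, the first right side is at least $kd$ with probability at least $c$. Otherwise $\beta'\le kS(\gamma)+2kd$. Equation 5 with $t=3kd$ then makes the second right side at least $kd$ with probability at least $c/(2W)$. Its conditions hold when $d_\varepsilon$ is small.

Subtracting the probability that $\mathcal E$ fails gives

$$\mathbb E[e(\alpha)+We(\gamma)]\ge ckd/4\gtrsim\log(2W)/d.$$

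Integrate over $m$ and apply Equation 3.

**Part (a).** Where $Nd(m)^2\ge C_\varepsilon\log2$, repeat this argument with weight 1 in place of $W$. For the remaining values of $m$, take $\beta=NS(\alpha(0))$.

Among the first $\lfloor N/2\rfloor$ auctions, consider those with ratio in $(\alpha,\gamma]$. Let $Y_1$ and $Y_2$ be the total prices of those bought and not bought. Then $e(\gamma)\ge Y_1$ if $T(\gamma)\ge\beta$, and $e(\alpha)\ge Y_2$ if $T(\alpha)\le\beta$.

Let $\mathcal A$ be the event that the first-half contributions to $T(\alpha)$ and $T(\gamma)$ are within $2\sqrt N$ of their means. On $\mathcal A$, Equation 5 gives each of those two conditions a conditional probability $\gtrsim1$. By Chebyshev's inequality, $\mathcal A$ has probability at least $1/2$ given any single auction. Therefore

$$\mathbb E[e(\alpha)+e(\gamma)]\gtrsim\mathbb E[(Y_1+Y_2)1_{\mathcal A}]\gtrsim Nd.$$

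Integration completes the proof. ∎

All expansions below lie in $I_1$, so Lemma 2 applies to them on $G$. Part (a) immediately gives

$$\text{an expansion with all widths in }[N^{-1/2},d]\text{ has duration}\lesssim Hd. \tag{6}$$

**Lemma 3.** Let $I\subseteq I'\subseteq I_1$ be intervals, where $I$ has midpoint $\pi$ and length $M$, and $|I'|\le2M$. Let $d_\pi$ be the width of $[\pi-M/8,\pi+M/8]$. Define

$$y(\lambda)=|S(\lambda)-S(\pi)|,\qquad\Psi(d)=\int_{I'}y\,1(y\le d)\,d\lambda.$$

(a) If the numbers $d_j\ge\max\{d_\pi,N^{-1/2}\}$ form a geometric sequence with ratio $\sqrt2$, then $\sum_j\Psi(d_j)/d_j^2\lesssim H$.

(b) Suppose $d'\ge\max\{d_\pi,N^{-1/2}\}$, $W\ge1$, and $\{\lambda\in I':d'<y\le d\}$ has length at most $M/(8W)$. Then

$$\Psi(d)-\Psi(d')\lesssim\frac{Hd^2}{\min\{\log(2W),\,Nd'^2\}}.$$

*Proof.* For (a), expand from $\{\pi\}$ so that the fast endpoint covers one side of $I'$ while the slow endpoint travels $M/8$. The fast speed is between 4 and 12. The width lies between $y$ and $y+d_\pi$, with $y$ evaluated at the fast endpoint. Applying Lemma 2(a) to each side gives

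$$\int_{I'}\frac{y}{y^2+d_\pi^2+1/N}\,d\lambda\lesssim H.$$

Now use $\sum_j1(y\le d_j)/d_j^2\lesssim1/(y^2+d_\pi^2+1/N)$.

For (b), the part of the stated set on one side of $\pi$ is an interval. Start from the gap between $\pi$ and this interval. Expand across the interval at speed 1, and in the opposite direction at any speed $W'\in[1,W]$. All widths lie in $[d',2d]$. Apply Lemma 2(b) with the largest admissible $W'$, or Equation 6 if none is admissible. The interval has length $\lesssim Hd/\min\{\log(2W),Nd'^2\}$. Multiplying by $d$ proves the claim. ∎

## Appendix C: Proof of Theorem 2

Bounded $N$ is covered by enlarging $C$, and the complement of $G$ contributes $O(1)$. We work on $G$, and all expectations below include its indicator.

### Decomposing Regret

Define

$$D(\lambda,\Lambda)=\Big|\int_\lambda^\Lambda|S(u)-S(\lambda)|\,du\Big|\le|\lambda-\Lambda|\,|S(\lambda)-S(\Lambda)|.$$

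In the notation of Lemma 3, $D(\pi,\Lambda)\le\Psi(y(\Lambda))$ for $\Lambda\in I'$.

Restricting the oracle to the epochs and the working budget costs $\lesssim L^2$. Divide the epochs into *stages*: all early epochs together, each late epoch, each held epoch, and all closing epochs together.

For the last stage, put $\Lambda=\lambda^\circ$. For any other stage, let $\Lambda$ minimize $\lambda\beta'+\sum(v_n-\lambda w_n)^+$ over $\lambda\ge0$. Here $\beta'$ is the working budget after the stage, and the sum runs over later epochs. By first-order optimality, $S(\Lambda)$ differs from the pace after the stage by at most error (iii). By Appendix A, $\Lambda$ lies in the bracket of every epoch in its stage.

By linear programming duality, the oracle's value before a stage is at most the sum of its value afterward, the value collected in the stage, and

$$\sum_{\text{stage}}\big[(v_n-\Lambda w_n)^+-x_n(v_n-\Lambda w_n)\big],$$

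where $x_n$ indicates a win. The last stage adds $\lambda^\circ$ times the unspent working budget, which is $\lesssim L^2$.

For a run of $n$ auctions at $\lambda$, the displayed sum is an integral over $u$ between $\lambda$ and $\Lambda$. Its integrand is the total price of auctions with ratio between $\lambda$ and $u$. Equation 4 bounds it by $2nD(\lambda,\Lambda)+O(L)$. In particular, a probe contributes $\lesssim n_j\Delta_j+L\lesssim L$. Telescoping over stages gives

$$\text{Regret}\lesssim L^2+\mathbb E\sum_{\text{epochs}}k_jD(\lambda_j,\Lambda). \tag{7}$$

We show that each kind of epoch contributes $\lesssim\min\{\sqrt N,\,HL/\log L\}+L^2$.

### One Rising Epoch

After the early stage, the pace is within $O(N^{-1/2})$ of $\bar\rho$. That stage's $\Lambda$ therefore lies between two deterministic multipliers $\Lambda_\pm$ with $S(\Lambda_\pm)=\bar\rho\mp L/(2\sqrt N)$. Since

$$D(\lambda,\Lambda)\le D(\lambda,\Lambda_-)+D(\lambda,\Lambda_+),$$

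we may replace $\Lambda$ by each of these in turn. Then $|S(\Lambda)-p|\le r_j$ in every early epoch.

Fix a rising epoch and drop the index $j$ from $r,k,\xi,\eta,\hat S$. Both early and late epochs satisfy

$$|S(\Lambda)-p|\le3\xi r+|\hat S(\lambda_j)-p|. \tag{8}$$

For a late epoch, this holds because at least $k$ auctions remain, so the pace moves by at most the distance between $p$ and the epoch's average cost.

Apply Lemma 3 with $I'=I$, the block's bracket, and define

$$Z_j=(1+\eta)\,e^{401\xi^2/K}\,k\,\Psi(K\xi r)\,1(d_\pi\le K\xi r).$$

Condition on the history when $I$ is determined, which fixes $\Psi$ and $d_\pi$. For an integer $t\ge1$, Lemma 3(a) gives

$$\sum_jk_j\Psi(Ktr_j)1(d_\pi\le Ktr_j)\lesssim t^2H.$$

Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb E[(1+\eta_j)1(\lceil\xi_j\rceil=t)]\lesssim e^{-c_0(t-1)^2/2}$. For large $K$, summing over $t$ yields

$$\mathbb E\sum_{j\in\text{block}}Z_j\lesssim H. \tag{9}$$

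Write $D=D(\lambda_j,\Lambda)$. There are three cases.

**Case 1: $\delta\le20\xi r$.** Both $d_\pi$ and $y(\Lambda)$ are at most $44\xi r$. If the algorithm stays, then $kD\le Z_j$.

If it leaves, then $M\le\mu e^{400\xi^2/K}$, because $\delta\le\Delta_j$. Every multiplier counted in $\mu$ lies in $I_j$ and has $r/\eta\le y\le62\xi r$. Thus $\mu\le\eta\Psi(K\xi r)/r$. Equation 8 gives $D\lesssim M\xi r$, and so $kD\lesssim Z_j$.

**Case 2: $\delta>20\xi r$ and the algorithm stays.** Here $y\le2.2\delta$ at $\Lambda$ and throughout $[\pi-M/4,\pi+M/4]$. Every multiplier in $I$ with $3\xi r<y\le2.2\delta$ is counted in $\mu$.

Put $W=\exp(\delta^2/(Kr^2))/8$. If $W\le1$, then $d_\pi$ and $y(\Lambda)$ are at most $Kr$, so $kD\le Z_j$. Otherwise $\mu\le M/(8W)<M/8$, which forces $d_\pi\le6\xi r$. For any $d'\ge6\xi r$, Lemma 3(b) then gives

$$kD\lesssim k\Psi(d')+H\max\Big\{1,\ \frac{\delta^2/r^2}{Nd'^2}\Big\}.$$

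Recall that $\delta^2/r^2\lesssim L$. In an early epoch, take $d'=6\xi r$ to obtain $kD\lesssim Z_j+H$. In a late epoch, take $d'=(6\xi+L^{1/4})r$ and use Lemma 3(a). In either subcase, a late epoch has $kD\lesssim Z_j+(\xi^2+\sqrt L)H$.

**Case 3: $\delta>20\xi r$ and the algorithm leaves.** By symmetry, suppose it uses the plus sign. Then $S(\pi+M/4)\le p-\delta+\xi r$. This remains true if $\pi+M/4\notin I_j$, because that point must then lie above $I_j$.

By Equation 8, both $S(\lambda_j)$ and $S(\Lambda)$ exceed $S(\pi+M/4)$ by at least $r$. Put $a=\max\{\lambda_j,\Lambda\}$. Expand $[a,\pi+M/4]$ at unit speeds for duration $(a-\min I)/4$. The expansion stays in $I$. Writing $\Delta$ for the value of $\Delta_j$ in the block's first epoch, Equation 6 gives

$$\max\{\lambda_j,\Lambda\}-\min I\lesssim H\Delta. \tag{10}$$

### Late Epochs

In Case 3, $\zeta=0$ gives $|S(\lambda_j)-S(\Lambda)|\lesssim\xi r$. Equation 10 then yields $kD\lesssim\xi\sqrt L\,H$. There are $O(\log L)$ late epochs, so together they contribute $\lesssim H\sqrt L\log L$.

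Also, $D\lesssim\xi r$ in every case. In Case 2, this follows from $D\le3\xi rM+2.2\delta\mu$ and the bound on $\mu$. Their contribution is therefore also $\lesssim\sum_j1/r_j\lesssim\sqrt N$.

### Early Epochs

The trivial bound $D\lesssim\Delta_j$ gives a total of $O(\sqrt N)$.

For the other bound, note that $D$ is the same in all Case 2 epochs of a block. Because epoch lengths double, their total is at most twice the last term. By Equation 9, Cases 1 and 2 cost $\lesssim H$ per block, hence $\lesssim HL/\log L$ overall.

A Case 3 epoch always costs $\lesssim k_j\Delta_jH\Delta\lesssim L^{1.1}H$. The event $\xi_j\ge\zeta/2$ has probability at most $C_0\exp(-c_0L^{1/5}/4)$, so epochs with this property contribute $\lesssim H$ in total.

Now take a Case 3 epoch with $\xi<\zeta/2$, again with the plus sign. Its shift exceeds $2\xi r$, so $\lambda_j<\Lambda$. Let $u$ be the distance from $\Lambda$ to the nearer endpoint of $I$. Since $\max I-\Lambda\ge M/4$, we have $\Lambda-\lambda_j\le4u$. Thus $kD\lesssim\zeta u/r$. These terms sum over the block to $\lesssim L^{0.7}u/\Delta$.

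Index the blocks containing a Case 3 epoch by $b$, with parameters $u_b$ and $\Delta^{(b)}$, and mark the last by $*$. The $u_b$ are nonincreasing, and Equation 10 gives $u_*\lesssim H\Delta^{(*)}$.

Consider the expansion $[\Lambda-m,\Lambda+m]$ for $u_*\le m\le\max_bu_b$. It starts at an endpoint of the last bracket, so its width $d(m)$ is at least $\Delta^{(*)}$. Moreover, $d(m)\le3K\Delta^{(b)}$ whenever $m\le u_b$. Geometric summation and Lemma 2(a) give

$$\sum_b\frac{u_b}{\Delta^{(b)}}\lesssim\frac{u_*}{\Delta^{(*)}}+\int\frac{dm}{d(m)}\lesssim H.$$

Case 3 therefore contributes $\lesssim L^{0.7}H$.

### Held Epochs

Let $\Lambda_j$ be the comparison multiplier of held epoch $j$. Apply Lemma 3 with $I=I_J$ and $I'=I_j$. Equation 2 implies $|I_j|\le2M$ and $[\pi-M/8,\pi+M/8]\subseteq\mathcal C$. On $\mathcal C$, we have $y\le3\xi_Jr_J$. Taking $d'=(6\xi_J+\sqrt{\log L})r_J$ and $W=W_j/8$ gives

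$$D(\pi,\Lambda_j)\lesssim H\big[d'^2+y(\Lambda_j)^2/\log L\big].$$

The first term contributes $\lesssim H\log L$ to Equation 7.

For the second, let $X_j$ be the working budget after epoch $j$ minus $S(\pi)$ times the number of auctions then remaining. Then $y(\Lambda_j)\lesssim|X_j|/k_j+\xi_jr_j$. Let $t$ be the last held epoch. Appendix A gives $|X_t|\lesssim\sqrt L/r_t$, and error (ii) gives $|X_j-X_t|\le\sum_{t\le i<j}\xi_i/r_i$. Hence

$$\sqrt{k_j}\,y(\Lambda_j)\lesssim\sqrt L\,2^{(t-j)/2}+\sum_{i\le j}\xi_i2^{(i-j)/2}.$$

Squaring and summing gives $\sum_jk_jy(\Lambda_j)^2\lesssim L+\sum_i\xi_i^2$, whose expectation is $\lesssim L$. Held epochs thus contribute $\lesssim HL/\log L$.

Finally, Equation 2 also gives

$$D(\pi,\Lambda_j)\lesssim\xi_Jr_J+\Delta_j/W_j\lesssim\xi_Jr_J+r_j2^{(J-j)/4}.$$

Their contribution is therefore also $\lesssim\sqrt N$.

### Closing Epochs

If $\tau=1$, the contribution is $\lesssim L^2$. Assume $\tau>1$. At the anchor, let $\ell_i$ and $\ell_i'$ be the larger and smaller of $\ell_i^\pm$. Put $\bar\xi_i=\max\{\xi_i,\xi_{i+1}\}$, with $\xi_{J+1}=1$.

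The correction in epoch $i$ is at most $3\bar\xi_ir_i$, so $|S(\lambda_i)-S(\lambda^\circ)|\le(z_i+5\bar\xi_i)r_i$. The planned shift points toward the shorter side. If $z_i\ge3\bar\xi_i$, it follows that $|\lambda_i-\lambda^\circ|\le\ell_i'$. Otherwise $z_i$ is below its cap, and

$$|\lambda_i-\lambda^\circ|\le\ell_i\le\ell_i'\exp(9\bar\xi_i^2/K^2).$$

Since $z_i\ell_i'\lesssim\ell_i$, we obtain

$$k_iD(\lambda_i,\lambda^\circ)\lesssim\min\big\{\bar\xi_i\ell_i,\ (1+z_i)e^{\bar\xi_i^2/K}\ell_i'\big\}\big/r_i. \tag{11}$$

The first bound sums to $O(\sqrt N)$ in expectation.

Let $p$ be the pace at the start of Step 5, and put $U=\{\lambda:|S(\lambda)-p|\le10\Delta_\tau\}$. We claim that

$$|U|\lesssim W_\tau H\,(\eta_Jr_J+\Delta_\tau/\log L). \tag{12}$$

The interval $U$ lies in $I_J$ if $\tau=J$, and in $I_{\tau+1}$ otherwise. In both cases $|U|\le2M$.

*Suppose the first test in Equation 2 fails.* Then $U$ lies on one side of $\pi$, separated from it by a gap of width at least $9\Delta_\tau$. Expand this gap at unit speeds for duration $|U|/4$. The expansion stays in $I_\tau$, so Equation 6 gives $|U|\lesssim H\Delta_\tau$. This implies Equation 12.

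*Suppose only the second test fails.* The first test then held at $J$, so $\mathcal C$ is interior to $I_J$ and its endpoints have $y\ge r_J/\eta_J$. One component of $I_\tau\setminus\mathcal C$ has length at least $M/(2W_\tau)$. Start from the gap between $\pi$ and that component. For duration $M/(2W_\tau)$, expand into the component at speed 1 and in the other direction at speed $W_\tau$.

All widths lie in $[r_J/\eta_J,3K\Delta_\tau]$. Put $d'=\sqrt{C_\varepsilon\log(2W_\tau)/N}$. By Lemma 2(a), the time spent at widths below $d'$ is $\lesssim H(\eta_Jr_J+d')$. By Lemma 2(b), the remaining time is $\lesssim H\Delta_\tau/\log L$. Since $d'\lesssim\Delta_\tau/\log L$, Equation 12 follows.

**Epochs with $\ell_i\le2|U|$.** By Equations 11 and 12 and the definition of $W_\tau$, these cost

$$\lesssim H\Big(\eta_J+\frac{\sqrt L}{\log L}\Big)\Big(L^{1/4}\max_i\bar\xi_i+\sqrt L\sum_{i\le J}\bar\xi_i2^{(i-J)/4}\Big).$$

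The last factor has root mean square $\lesssim\sqrt L$. By the Cauchy–Schwarz inequality, the expected cost is $\lesssim HL/\log L$.

**Epochs with $\ell_i>2|U|$.** Fix a side of the anchor and $W\in\{1,\exp(\sqrt L/K^2)\}$. Consider the epochs whose longer length lies on that side and that have $\ell_i\ge W\ell_i'$.

Start from the interval joining $\lambda^\circ$ to the endpoint of $U$ on that side. Its width is at least $6\Delta_\tau$. Expand at speed $W$ on that side and at speed 1 on the other. For $m\le\ell_i'/2$, the interval stays in $[\lambda^\circ-\ell_i^-,\lambda^\circ+\ell_i^+]$, so $d(m)\le5\Delta_i$. Geometric summation and Lemma 2(b) give, over these epochs,

$$\sum_i\frac{\ell_i'}{r_i}\lesssim\sqrt L\int\frac{dm}{d(m)}\lesssim\frac{\sqrt L\,H}{\log(2W)}.$$

Use $W=1$ for epochs with $z_i\le L^{1/4}$, and the larger $W$ for the rest. Then

$$\sum_i(1+z_i)\ell_i'/r_i\lesssim L^{3/4}H.$$

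Lemma 1 gives

$$\mathbb E\max_ie^{\bar\xi_i^2/K}\le\Big(\sum_i\mathbb Ee^{10\bar\xi_i^2/K}\Big)^{1/10}\lesssim L^{1/10}.$$

By Equation 11, these epochs contribute $\lesssim L^{0.85}H$.

Substituting the four contributions into Equation 7 and recalling that $H=R^*+2$ proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

No perturbation is used here. Put

$$h=N^{1/10},\qquad m=\Big\lfloor\frac{L}{50\log L}\Big\rfloor,\qquad\delta_i=N^{-1/5}L^{-10i}\quad(0\le i\le m+1).$$

Then $\delta_m\ge N^{-2/5}$. For an offset $o$, define $a_i=o-2\delta_i$ and $b_i=o-\delta_i$. Each auction has price 1 and value

$$v=h\sum_{i=1}^m\delta_i\big[L^4\,1(u\le a_i)+1(u\le b_i)\big]\le1,$$

where $u$ is a hidden uniform variable on $[0,1]$. Market $F_0$ has $o=1/2$. For $1\le i\le m$, market $F_i$ has $o=1/2+3\delta_i$.

In this appendix, let $e(s)$ be the smaller of the budget not spent on auctions with $u\le s$ and the number of such auctions missed. Equation 3 becomes

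$$\text{Regret}=h\sum_{i=1}^m\delta_i\,\mathbb E\big[L^4e(a_i)+e(b_i)\big]. \tag{13}$$

We show that every learner has regret $\gtrsim hL$ in one of these markets, while $R^*\lesssim h\log L$ in all of them. Together, these bounds prove the theorem.

### The Learner

Suppose regret is at most $hL$ in each of $F_1,\dots,F_m$, since otherwise we are done. Let $t_i=\lfloor\log L/(100\delta_i^2)\rfloor\le N$. Let $\mathcal E_i$ be the event that, among the first $t_i$ auctions, the learner buys at least $t_i\delta_i/4$ with $u\in(a_i,b_i]$. These auctions are identified by the same value in every market.

Under $F_i$, more than $N/2$ auctions have $u\le a_i$, except with probability at most $\exp(-N^{1/5})$. When they do, $\mathcal E_i$ implies $e(a_i)\ge t_i\delta_i/4$. Equation 13 therefore gives $\mathbb P_i(\mathcal E_i)\le L^{-2}$.

The markets $F_0$ and $F_i$ differ only in the probabilities of the highest and lowest values. These probabilities exceed $0.4$ and differ by $3\delta_i$, so the Kullback–Leibler divergence is at most $45\delta_i^2$ per auction. The data-processing inequality, used as in Garivier, Ménard, and Stoltz (2019), gives

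$$\mathbb P_0(\mathcal E_i)\log\frac1{\mathbb P_i(\mathcal E_i)}\le45t_i\delta_i^2+\log2.$$

Thus $\mathbb P_0(\mathcal E_i)\le1/4$ for large $N$.

Under $F_0$, with probability $1-o(1)$, fewer than $N/2$ auctions have $u\le b_i$, and at least $t_i\delta_i/2$ of the first $t_i$ have $u\in(a_i,b_i]$. Hence $e(b_i)\ge t_i\delta_i/4$ with probability at least $1/2$. By Equation 13, regret under $F_0$ is $\gtrsim mh\log L\gtrsim hL$.

### The Informed Advertiser

Fix a market and a budget $\beta$. The advertiser can sample $u$ from its conditional distribution given $v$, so we may assume it sees $u$.

If $\beta/N\ge a_{m+1}-\delta_m/8$, buying every impression of positive value while the budget lasts has regret $o(1)$. Otherwise let $i\le m$ be the largest index with $\beta/N\ge a_i-\delta_{i-1}/8$, taking $i=1$ if there is none. Write $\delta=\delta_i$, $\delta'=\delta_{i-1}$, and $Z=4(\log L)/\delta$. Note that $\beta/N<a_{i+1}-\delta/8$.

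We use linear thresholds of the kind introduced by Arlotto and Gurvich (2019). A *virtual budget* $Y$ starts at $\beta$. It falls by one at every auction with $u\le a_i$, whether bought or not, and at every other purchase. With $k$ auctions remaining after the current one, act as follows.

| Class | Range of $u$ | Buy if |
|---|---|---|
| Top | $[0,b_{i-1}]$ | real budget $\ge1$ |
| Buffer | $(b_{i-1},a_i]$ | real budget $\ge1+k(b_{i-1}+\delta'/2)+L^2/\delta'$ |
| Marginal | $(a_i,b_i]$ | $Y\ge1+k(a_i+\delta/2)+Z$ |
| Marginal | $(b_i,a_{i+1}]$ | $Y\ge1+k(b_i+\delta/2)+Z$ |

Buy nothing else. If $i=1$, the top class is empty, and the buffer is $[0,a_1]$, bought whenever affordable. The real budget is at least $Y$, so the strategy is feasible.

Let $T_k(s)$ count the auctions with $u\le s$ among the last $k$. Define

$$\Gamma=\max_{0\le k\le N,\ s\in\{a_i,b_i,a_{i+1}\}}\big(|T_k(s)-ks|-k\delta/8\big).$$

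Hoeffding's maximal inequality gives $\mathbb P(\Gamma>t)\le6e^{-\delta t}$. Define $\Gamma'$ in the same way using $\delta'$ and $s\in\{b_{i-1},a_i\}$. We may assume $\Gamma'\le L^2/\delta'$, since failure has probability at most $4e^{-L^2}$ and contributes $o(1)$.

**Indices below $i$.** Suppose $i>1$. Initially, and after every purchase outside the top class, the real budget is at least

$$k(b_{i-1}+\delta'/2)+L^2/\delta'\ge T_k(b_{i-1}).$$

No top auction is missed, so these indices contribute nothing to Equation 13. The real budget equals $Y+V$, where $V$ counts the buffer auctions declined so far.

**Surplus.** For $s\in\{a_i,b_i,a_{i+1}\}$, put $X(s)=Y-T_k(s)$ when $k$ auctions remain. It falls by one when an auction with $u>s$ is bought. It rises by one when a marginal auction with $u\le s$ is declined. It is otherwise constant. The thresholds imply

$$X(s)\ge Z-\Gamma+k\delta/8\ \text{ after a fall},\qquad X(s)\le Z+1+\Gamma-k\delta/8\ \text{ after a rise}. \tag{14}$$

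The surplus $X(a_{i+1})$ never falls and starts at most at $\Gamma$. Hence the final $Y$ is at most $Z+1+\Gamma$.

After a buffer auction is declined, $V+X(a_i)\le\vartheta:=3L^2/\delta'$. Since $X(a_i)$ never rises, the final real budget is at most $\vartheta$ whenever $V>0$. In all cases, the unspent budget is $\lesssim Z+\Gamma$. This also bounds $e(s)$ for every $s\ge a_{i+1}$.

**The point $a_i$.** If no marginal auction is bought, $e(a_i)$ is the smaller of $V$ and the unspent budget, so it is at most $\vartheta$. Otherwise Equation 14 shows that the final $Y$ is at least $Z-\Gamma$. Then

$$e(a_i)\le V\le\vartheta+(\Gamma-Z)^+.$$

Taking expectations over both cases gives $\mathbb E\,e(a_i)\lesssim L^{-4}/\delta$.

**The point $b_i$.** If no marginal auction is bought, $e(b_i)$ is at most the unspent budget. Otherwise consider successive changes of $X(b_i)$. If two have opposite directions, Equation 14 shows that at most $16\Gamma/\delta$ auctions remain after the first of them.

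One of the two directions therefore occurs only within the last $16\Gamma/\delta$ auctions. By the definition of $\Gamma$, only $O(\Gamma)$ of those are marginal. Thus

$$e(b_i)\le\min\{\text{falls}+\text{unspent budget},\ \text{rises}+V\}\lesssim Z+\Gamma.$$

Finally, $\mathbb E\Gamma\lesssim1/\delta$ and $L^4\sum_{i'>i}\delta_{i'}\le\delta$. Equation 13 gives regret $\lesssim h(1+\delta Z)\lesssim h\log L$, uniformly over $\beta$. ∎
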